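# Exact Stability and Generalization Exponents of the Averaged Asynchronous Decentralized SGD under the Polyak-Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Sun, Li, and Li (2023) bounded the uniform stability of the ergodic average of asynchronous decentralized SGD under the Polyak-Łojasiewicz (PŁ) condition, with $m$ workers and learning rate $mc/(t+1)$. Their bound diverges with the number of iterations $T$ and does not vanish with the sample size $n$. We determine the true exponent of $n$. We assume that the losses are $\beta$-smooth and Lipschitz on a ball containing the iterates, that every empirical risk is $\gamma$-PŁ with $\gamma<\beta$, and that the workers sample from a shared dataset. The network and a deterministic schedule with bounded delays are fixed. Then the generalization error is at most $n^{-\chi+o(1)}$, uniformly in $T$, where

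$$\chi=\min\Big\{\frac{2\gamma(1+\beta c)}{\beta+\gamma},\ \frac12+\frac{\gamma(1+2\beta c)}{2(\beta+\gamma)},\ 1\Big\}.$$

On every such network we construct problems that attain this exponent when $T\ge n^{1/(\gamma c)}$ and $\ln T=n^{o(1)}$. For $c<1/(2\gamma)$, the ergodic average can therefore overfit polynomially at times when the last iterate has error $O(1/n)$. In this range we also find the exact exponent of uniform stability, $\gamma(1+\beta c)/(\beta+\gamma)$, which is strictly smaller than $\chi$.

## Introduction

Stability arguments for non-convex stochastic gradient descent (SGD) follow two runs on neighboring datasets. With learning rate of order $c/t$, the distance between the runs can grow like $t^{\beta c}$, and the resulting bounds deteriorate with training time (Hardt, Recht, and Singer 2016).

Deng et al. (2023) carried this analysis over to asynchronous decentralized SGD (AD-SGD; Lian et al. 2018). For PŁ objectives and small $c$, their Theorem 9 bounds the uniform stability of the learning-rate-weighted average $\bar x_T$ by

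$$\frac{4L^2}{\beta c}\Big(\frac1{\beta n}+\frac{mc}{1-\lambda}\Big)\frac{(T+1)^{\beta c}}{\ln(T+1)}. \tag{1}$$

Here $L$ is the Lipschitz constant and $1-\lambda$ is the spectral gap of the network. The PŁ constant does not appear in (1).

One might expect the PŁ condition to give an $O(1/n)$ bound, since exact empirical minimizers generalize at that rate (Lei and Ying 2021). However, $\bar x_T$ approaches the minimizers only at speed $1/\ln T$. It can therefore retain what the algorithm memorized along the way. We measure how large this effect can be.

### Our Contributions

Write

$$\theta_1=\frac{\gamma(1+\beta c)}{\beta+\gamma},\qquad \theta_2=\frac{\gamma(1+2\beta c)}{2(\beta+\gamma)},\qquad \chi=\min\Big\{2\theta_1,\ \frac12+\theta_2,\ 1\Big\}.$$

Table 1 summarizes the results, which hold under Assumptions 1–4 below.

| Quantity | Range of $c$ | Worst case |
|---|---|---|
| Uniform stability | $c<\frac1{2\gamma}$ | $n^{-\theta_1+o(1)}$ |
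| Generalization error | $c\le\frac1{2\gamma}-\frac1\beta$ | $n^{-2\theta_1+o(1)}$ |
| Generalization error | $\frac1{2\gamma}-\frac1\beta<c<\frac1{2\gamma}$ | $n^{-1/2-\theta_2+o(1)}$ |
| Generalization error | $c\ge\frac1{2\gamma}$ | $n^{-1+o(1)}$ |
| Excess generalization error | all $c>0$ | $\Theta(1/n+1/\ln^2T)$ |

Table 1: Worst-case errors of $\bar x_T$ on a fixed network. The upper bounds hold for all $T\ge2$. The first four lower bounds hold for $T\ge n^{1/(\gamma c)}$ with $\ln T=n^{o(1)}$, and the last holds for large $T$.

- We remove both the growth in $T$ and the $n$-independent term from (1). Our stability and generalization bounds cover every deterministic average of the iterates. The topology and the delays affect only their constants.
- We prove matching lower bounds on every network. The generalization lower bounds concern the actual gap between test and training error. They show that a smaller $c$ gives a worse exponent when $c<1/(2\gamma)$.
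- For $c<1/(2\gamma)$ we have $\theta_1<\chi$, so no bound on uniform stability can give the correct generalization rate. We obtain that rate by chaining along the trajectory, separately for groups of samples of similar influence.

## Related Work

**Stability of distributed SGD.** Le Bars et al. (2024) removed the $n$-independent network terms for synchronous decentralized SGD. Their non-convex bound, like that of Hardt, Recht, and Singer (2016), grows polynomially in $T$. Deng et al. (2024) sharpened the analysis of centralized asynchronous SGD, and Liang et al. (2026) treated directed networks. Zhang et al. (2022) studied the tightness of SGD stability bounds, using negative curvature to amplify one sample. Our examples also use that device.

**Generalization under the PŁ condition.** Charles and Papailiopoulos (2018) and Lei and Ying (2021) control generalization through the optimization error. For $\bar x_T$, this route cannot give better than $1/n+1/\ln^2T$ (Theorem 4). We know of no earlier polynomial rate for $\bar x_T$ that is uniform in $T$, even with one worker, and of no matching lower bound. Bounding the remaining movement of the iterates is the classical Łojasiewicz argument; see Dereich and Kassing (2021) for SGD.

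**Lower bounds by memorization.** Feldman (2016) built convex problems with spurious empirical minimizers. Amir, Koren, and Livni (2021) and Vansover-Hager, Koren, and Livni (2025) steer gradient methods toward such points. We borrow the idea of recording the sample in the iterate. Those constructions are non-smooth, whereas ours must be smooth and keep every empirical risk PŁ.

## Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_\ell=(\mathbb E\|X\|^\ell)^{1/\ell}$. Constants $C$, and those hidden in $O(\cdot)$ and $\gtrsim$, may depend on $m,\lambda,\bar\tau,c,\beta,\gamma,L$ and on stated auxiliary exponents. In lower bounds they may also depend on the network and schedule. They never depend on $n$, $T$ or the dimension.

### Stability and Generalization

A dataset $S=(z_1,\dots,z_n)$ is drawn i.i.d. from a distribution $\mathcal D$. Put $F(x)=\mathbb E_zf(x;z)$ and $F_S(x)=\frac1n\sum_jf(x;z_j)$, with infima $F^*$ and $F_S^*$. For an output $x=x(S)$, define

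$$\epsilon_{\rm gen}=\mathbb E[F(x)-F_S(x)],\qquad \epsilon_{\rm exc}=\mathbb E[F(x)-F^*],$$

$$\epsilon_{\rm stab}=\sup_{S,S',z}\mathbb E[f(x(S);z)-f(x(S');z)].$$

In the last expression, $S$ and $S'$ differ in one example and the expectation is over the algorithm.

### Asynchronous Decentralized SGD

Let $W$ be a symmetric doubly stochastic $m\times m$ matrix whose eigenvalues, apart from one eigenvalue $1$, have modulus at most $\lambda<1$. The columns $x_t(i)$ of $X_t$ are the local models, all equal to $x_1$ initially. AD-SGD performs

$$X_{t+1}=X_tW-\alpha_tg_te_{i_t}^\top,\qquad g_t=\nabla f(\hat x_t;z_{j_t}),\qquad \hat x_t=x_{t-\tau_t}(i_t).$$

The indices $j_t$ are i.i.d. uniform on $\{1,\dots,n\}$. Throughout, $\alpha_t=m\eta_t$ with $\eta_t=c/(t+1)$. The consensus model and the ergodic average are

$$x_t=\frac1m\sum_ix_t(i),\qquad \bar x_T=\frac{\sum_{t\le T}\eta_tx_t}{\sum_{t\le T}\eta_t}.$$

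An *averaged output* is any deterministic convex combination $\sum_{t\le T}\pi_tx_t$. This includes both $\bar x_T$ and $x_T$.

## Stability and Generalization Errors

**Assumption 1 (Smoothness).** Each $f(\cdot;z)$ has a $\beta$-Lipschitz gradient on $\mathbb R^d$.

**Assumption 2 (PŁ condition).** For every dataset $S$, the risk $F_S$ attains its minimum and satisfies $2\gamma(F_S-F_S^*)\le\|\nabla F_S\|^2$ on $\mathbb R^d$, where $0<\gamma<\beta$.

**Assumption 3 (Lipschitz on a bounded space).** A closed ball $\Omega$ contains all local models, for all datasets and indices, and $\|\nabla f(x;z)\|\le L$ on $\Omega$.

**Assumption 4 (Bounded delay).** The schedule $(i_t,\tau_t)$ is deterministic, and $0\le\tau_t\le\min\{\bar\tau,t-1\}$.

Deng et al. (2023) state the PŁ condition for the loss and apply it to $F_S$. In our examples it holds for every loss, every empirical risk and the population risk.

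Three lemmas drive the upper bounds, and all proofs are in the appendix. Put $b=\beta c$, and define the *influence* of index $j$ as

$$A_j=\sum_{k\ge1:\,j_k=j}k^{-1-b}.$$

**Lemma 1 (Influence of one sample).** *Fix the indices $(j_t)$. If $S$ and $S'$ differ only at index $j$, then $\|x_t-x_t'\|\le Ct^bA_j$. Moreover, the $i$-th largest influence is at most $Ci^{-1-b}$.*

**Lemma 2 (Remaining movement).** *Let $0<\rho\le\gamma c$, $\rho<1/2$ and $\ell\ge2$. For every $S$ and all $t'\ge t$,*

$$\|F_S(x_t)-F_S^*\|_\ell\le Ct^{-2\rho},\qquad \|x_{t'}-x_t\|_\ell\le Ct^{-\rho}.$$

The next lemma is a form of the second-moment argument of Feldman and Vondrák (2018) and Bousquet, Klochkov, and Zhivotovskiy (2020). Lei (2023) applied such arguments to gradients. For a set $I$ of indices, let $G_I(x)=\sum_{j\in I}(F(x)-f(x;z_j))$.

**Lemma 3 (Gap of a group).** *Suppose that $y(S)\in\Omega$, and that changing any one $z_j$ with $j\in I$ always moves $y$ by at most $\delta$. Then*

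$$|\mathbb EG_I(y)|\le L\delta|I|,\qquad \|\nabla G_I(y)\|_2\le2L\sqrt{|I|}+4\beta\delta|I|.$$

### Upper Bounds

**Theorem 1.** *Let Assumptions 1–4 hold and $c<1/(2\gamma)$. For every $T$, every averaged output satisfies $\epsilon_{\rm stab}\le Cn^{-\theta_1}$.*

**Theorem 2.** *Let Assumptions 1–4 hold. For every $T$, every averaged output satisfies $|\epsilon_{\rm gen}|\le Cn^{-\chi}$ if $c<1/(2\gamma)$. If $c\ge1/(2\gamma)$, then $|\epsilon_{\rm gen}|\le C_\varepsilon n^{-1+\varepsilon}$ for every $\varepsilon>0$.*

The exponents have the following interpretation. A sample first drawn near time $n$ moves the model by about $1/n$. By time $t$, negative curvature can inflate this to $n^{-1}(t/n)^{\beta c}$, while the PŁ condition leaves only $t^{-\gamma c}$ of further movement. These curves cross at height $n^{-\theta_1}$.

If all $n$ samples are amplified in orthogonal directions, each has only $t^{-\gamma c}/\sqrt n$ available. The crossing is then at $n^{-1/2-\theta_2}$, and a linear loss detects it. Alternatively, the whole dataset can select one direction, which moves by $n^{-\theta_1}$ and is detected quadratically. Theorem 2 shows that nothing is worse than these two mechanisms.

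### Lower Bounds

**Theorem 3.** *Fix $c,L>0$, $0<\gamma<\beta$, a matrix $W$ and a schedule satisfying Assumption 4. Let $\varepsilon>0$ be sufficiently small and $n$ sufficiently large. There are problems satisfying Assumptions 1–3, which depend on $n$ but not on $T$, with the following properties for all*

$$n^{1/(\gamma c)}\le T\le\exp(n^{\varepsilon/4}).$$

1. *On one problem, $\epsilon_{\rm gen}(\bar x_T)\ge n^{-\chi-\varepsilon}$. On this problem there is also a time $t$ with $\epsilon_{\rm gen}(x_t)\ge n^{-\chi-\varepsilon}$.*
2. *If $c<1/(2\gamma)$, then on a two-dimensional problem, $\epsilon_{\rm stab}(\bar x_T)\ge n^{-\theta_1-\varepsilon}$.*

The problem in part 1 has dimension at most $2n+1$ when $c\ge\frac1{2\gamma}-\frac1\beta$. For smaller $c$, its dimension is exponential in $n$. If $\beta/\gamma$ is large and $c<1/\beta$, then $\chi<4\gamma/\beta$, so the decay in $n$ can be very slow.

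## Excess Generalization Error of AD-SGD

**Theorem 4.** *Let Assumptions 1–4 hold, let $\rho$ be as in Lemma 2, and let $T\ge2$. Then*

$$|\epsilon_{\rm gen}(x_T)|+\epsilon_{\rm exc}(x_T)\le C\Big(\frac1n+T^{-2\rho}\Big),\qquad \epsilon_{\rm exc}(\bar x_T)\le C\Big(\frac1n+\frac1{\ln^2T}\Big).$$

*For every network and schedule, a one-dimensional problem attains the second bound up to a constant, for all large $T$.*

The first bound adapts Lei and Ying (2021) to AD-SGD. Combining it with Theorem 3 gives a separation.

**Corollary 1.** *Let $c<1/(2\gamma)$. On the problem in Theorem 3(1), throughout the stated range of $T$, the last iterate has generalization error $O(1/n)$. The ergodic average has generalization error at least $n^{-\chi-\varepsilon}$, where $\chi<1$.*

In this range of $T$, the worst-case excess error of $\bar x_T$ is dominated by its optimization error. The exponent $\chi$ describes the gap between test and training error.

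## Conclusion

We determined how far the PŁ bound (1) can be improved as a function of $n$. The generalization error of the ergodic average has exponent $\chi$. For $c<1/(2\gamma)$, its uniform stability has the smaller exponent $\theta_1$. We did not optimize the dependence of the constants on the network. The stability exponent for $c\ge1/(2\gamma)$ remains open, as does the dimension needed to attain $2\theta_1$.

## A Theoretical Proofs

### A.1 Properties and Technical Lemmas

Increase $\lambda$ if necessary so that $\lambda\ge1/2$. Unrolling the iteration gives

$$x_{t+1}=x_t-\eta_tg_t,\qquad \hat x_t-x_t=\sum_{k<t}a_{tk}\eta_kg_k.$$

Here $a_{tk}=1-m(W^{t-\tau_t-1-k})_{i_ki_t}$ for $k<t-\tau_t$, and $a_{tk}=1$ otherwise. Thus $|a_{tk}|\le C\lambda^{t-k}$. With $E_t=\sum_{k<t}\lambda^{t-k}\eta_k\|g_k\|$, we obtain

$$\|\hat x_t-x_t\|\le CE_t,\qquad E_{t+1}=\lambda(E_t+\eta_t\|g_t\|). \tag{A.1}$$

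By linearity, (A.1) also holds for single coordinates and for the difference of two runs. It holds with any local model $x_t(i)$ in place of $\hat x_t$. Bounded gradients give $\|\hat x_t-x_t\|\le C/t$.

**Lemma 4.** *Suppose that nonnegative sequences satisfy, for $t\ge k\ge1$,*

$$P_{t+1}\le P_t+C_0(t^{-2}P_t+t^{-1}Q_t)+\phi_t,$$

$$Q_{t+1}\le\lambda Q_t+C_0t^{-1}(P_t+Q_t)+C_0\phi_t.$$

*Then $P_t+Q_t/t\le C(P_k+Q_k/k+\sum_{k\le l<t}\phi_l)$, where $C$ depends only on $C_0$ and $\lambda$.*

*Proof.* Let $M=2C_0/(1-\lambda)$ and $R_t=P_t+MQ_t/t$. Then

$$R_{t+1}\le\big(1+C_0(1+M)t^{-2}\big)P_t+\big(M-C_0+MC_0/t\big)Q_t/t+C\phi_t.$$

The coefficient of $Q_t/t$ is at most $M$ for $t\ge M$, and at most $M(1+C_0Mt^{-2})$ otherwise. Hence $R_{t+1}\le(1+Ct^{-2})R_t+C\phi_t$. The product of these factors is bounded. ∎

Next consider a scalar AD-SGD run $y_t$ with $g_t=a\hat y_t-\phi_t$, where $a\in\mathbb C$, $|a|\le2\beta$, and $\phi_t$ is an arbitrary forcing. By linearity,

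$$y_t=y_1Y_t+\sum_{k<t}\eta_kH(t,k)\phi_k. \tag{A.2}$$

The read $\hat y_t$ has the same form, with coefficients $\hat Y_t$ and $\hat H(t,k)$.

**Lemma 5 (Linear response).** *Uniformly in $a$, both $Y_t$ and $\hat Y_t$ equal $t^{-ac}(Y_\infty(a)+O(1/t))$, and*

$$H(t,k)=(k/t)^{ac}(1+O(1/k)),\qquad |\hat H(t,k)|\le C|(k/t)^{ac}|.$$

*The statements for reads also hold for every local model. For all but countably many $a\in(0,\beta)$, both $Y_\infty(a)$ and $U(a)=\sum_t\eta_tY_t$ are nonzero.*

*Proof.* Suppose the forcing vanishes from time $k$ on. Put $\tilde y_t=t^{ac}y_t$ and $Q_t=|t^{ac}|E_t$. Since $(1+1/t)^{ac}(1-a\eta_t)=1+O(t^{-2})$, (A.1) gives

$$|\tilde y_{t+1}-\tilde y_t|\le C(t^{-2}|\tilde y_t|+Q_t/t),\qquad Q_{t+1}\le\lambda Q_t+C(|\tilde y_t|+Q_t)/t.$$

Let $B=|\tilde y_k|+Q_k$. Lemma 4 yields $|\tilde y_t|+Q_t/t\le CB$. Substituting this into the second recursion gives $Q_t\le CB$. Substituting again gives $Q_t\le CB(\lambda^{t-k}+1/t)$. Therefore

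$$|\tilde y_{t+1}-\tilde y_t|\le CB(t^{-2}+\lambda^{t-k}/t).$$

Starting from $y_1=1$ and $E_1=0$ proves the claims about $Y_t$ and $\hat Y_t$. A unit impulse at time $k$ gives $y_{k+1}=1$ and $E_{k+1}=\lambda$, which proves the claims about $H$ and $\hat H$.

Each $Y_t$ is a polynomial in $a$. By uniform convergence, $Y_\infty$ is analytic on the open disc, and $U$ is analytic on its right half. Neither vanishes identically, because $Y_\infty(0)=1$ and $U(a)\to\infty$ as $a\downarrow0$. ∎

### A.2 Proof of Lemma 1

Let $\delta_t=\|x_t-x_t'\|$ and $d_t=\|g_t-g_t'\|$, and define $E_t$ using $d_k$. Then $\delta_{t+1}\le\delta_t+\eta_td_t$ and

$$d_t\le\beta(\delta_t+CE_t)+2L\mathbf 1\{j_t=j\}.$$

Apply Lemma 4 with $P_t=t^{-b}\delta_t$, $Q_t=t^{-b}E_t$ and $\phi_t=Ct^{-1-b}\mathbf 1\{j_t=j\}$. This proves the first claim.

At most $k$ indices are drawn by time $k$. The remaining indices have total influence at most $k^{-b}/b$. Consequently,

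$$\#\{j:A_j>k^{-1-b}\}\le(1+1/b)k. \tag{A.3}$$

Together with $A_j\le C$, this proves the second claim. ∎

### A.3 Proof of Lemma 2

Put $\Delta_t=F_S(x_t)-F_S^*$ and $\zeta_t=\nabla f(x_t;z_{j_t})-\nabla F_S(x_t)$. The $\zeta_t$ are bounded martingale differences, and $g_t=\nabla F_S(x_t)+\zeta_t+O(1/t)$. Smoothness and the PŁ condition give

$$0\le\Delta_{t+1}\le(1-2\gamma\eta_t)\Delta_t-\eta_t\langle\nabla F_S(x_t),\zeta_t\rangle+Ct^{-2}.$$

For real random variables with $\mathbb E[Y\mid X]=0$ and $\ell\ge2$, we have $\|X+Y\|_\ell^2\le\|X\|_\ell^2+(\ell-1)\|Y\|_\ell^2$ (Rio 2009). Also, $\|\nabla F_S(x_t)\|^2\le2\beta\Delta_t$. Thus, once $4\gamma\eta_t\le1$, the numbers $\mu_t=\|\Delta_t\|_\ell$ satisfy

$$\mu_{t+1}\le\sqrt{(1-2\gamma\eta_t)^2\mu_t^2+Ct^{-2}\mu_t}+Ct^{-2}\le(1-2\gamma\eta_t)\mu_t+C't^{-2}.$$

At earlier times, $\Delta_t\le L^2/(2\gamma)$. Since $\rho\le\gamma c$ and $2\rho<1$, it follows that $\mu_t\le Ct^{-2\rho}$.

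Apply the same argument, with $\gamma=0$, to the squared norm of $\sum_{t\le k<t'}\eta_k\zeta_k$. It bounds the $L^\ell$ norm of this sum by $Ct^{-1/2}$. Hence

$$\|x_{t'}-x_t\|_\ell\le C\sum_{k\ge t}(k^{-1-\rho}+k^{-2})+Ct^{-1/2}\le Ct^{-\rho}.\qquad∎$$

### A.4 Proof of Lemma 3

The first bound follows by exchanging $z_j$ with an independent copy.

For the second, fix a sample $z^0$, and let the superscript $(j)$ mean that $z_j$ is replaced by $z^0$. Define

$$\varphi_j=\nabla F(y^{(j)})-\nabla f(y^{(j)};z_j).$$

Then $\|\varphi_j\|\le2L$, and $\varphi_j$ has mean zero given all the other samples. Smoothness gives $\|\nabla G_I(y)-\sum_{j\in I}\varphi_j\|\le2\beta\delta|I|$. For distinct $i,j\in I$, the conditional mean-zero property gives

$$\mathbb E\langle\varphi_i,\varphi_j\rangle=\mathbb E\langle\varphi_i-\varphi_i^{(j)},\varphi_j-\varphi_j^{(i)}\rangle\le4\beta^2\delta^2.$$

Thus $\|\sum_{j\in I}\varphi_j\|_2^2\le4L^2|I|+4\beta^2\delta^2|I|^2$, which proves the claim. ∎

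### A.5 Proof of Theorems 1 and 2 (upper bounds)

Take $\rho$ as in Lemma 2, so that $\rho<b$. Within this proof, set

$$\theta_1=\frac{\rho(1+b)}{b+\rho},\qquad \theta_2=\frac{\rho(1/2+b)}{b+\rho}.$$

These agree with the earlier definitions when $\rho=\gamma c$. They satisfy $\theta_2<\theta_1<1$ and $\theta_2<1/2$.

For real $\sigma\ge1$, define the *frozen output*

$$x^{[\sigma]}=\sum_t\pi_tx_{\min\{t,\lfloor\sigma\rfloor\}},$$

so that $x^{[\infty]}$ is the actual output. By Lemma 1, changing sample $j$ moves $x^{[\sigma]}$ by at most $C\sigma^bA_j$. By Lemma 2,

$$\|x^{[\sigma']}-x^{[\sigma]}\|_\ell\le C\sigma^{-\rho}\qquad(\sigma\le\sigma'\le\infty). \tag{A.4}$$

Let $k$ range over the powers of two with $1\le k\le n$. Put

$$\sigma_1(k)=k^{(1+b)/(b+\rho)},\qquad \sigma_2(k)=k^{(1/2+b)/(b+\rho)}.$$

Direct substitution gives

$$\sigma_1^{\,b}k^{-1-b}=\sigma_1^{-\rho}=k^{-\theta_1},\qquad \sigma_2^{\,b}k^{-b}=\sqrt k\,\sigma_2^{-\rho}=k^{1/2-\theta_2}. \tag{A.5}$$

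**Stability.** Let $S,S'$ differ at index $j$. Let $\mathcal E_k$ be the event that $(2k)^{-1-b}<A_j\le k^{-1-b}$. Drop the upper restriction for $k=1$ and the lower restriction for the largest $k$, so that these events form a partition. By (A.3) and symmetry between indices, $\mathbb P(\mathcal E_k)\le Ck/n$.

On $\mathcal E_k$, the two outputs frozen at $\sigma_1(k)$ are within $Ck^{-\theta_1}$. Choose $\ell\ge2$ with $1-1/\ell>\theta_1$. Hölder's inequality and (A.4) bound the expected distance between the actual outputs by

$$C\sum_k(k/n)^{1-1/\ell}k^{-\theta_1}\le Cn^{-\theta_1}.$$

Taking $\rho=\gamma c$ and multiplying by $L$ proves Theorem 1.

**Generalization.** Rank the indices by decreasing influence. Let $I_k$ contain those with rank in $[k,2k)$. These groups depend only on $(j_t)$, and $n(F-F_S)=\sum_kG_{I_k}$.

Fix $k$ and write $G=G_{I_k}$. We have $|I_k|\le k$, and $A_j\le Ck^{-1-b}$ for $j\in I_k$. We apply Lemma 3 conditionally on $(j_t)$, in three stages.

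First, the lemma and (A.5) give

$$|\mathbb EG(x^{[\sigma_2]})|\le C\sigma_2^{\,b}k^{-b}=Ck^{1/2-\theta_2}.$$

Second, let $\sigma\le\sigma'\le2\sigma$. Every fixed convex combination $y$ of $x^{[\sigma]}$ and $x^{[\sigma']}$ satisfies Lemma 3 with $\delta=C\sigma^bk^{-1-b}$. Hence $\|\nabla G(y)\|_2\le C(\sqrt k+\sigma^bk^{-b})$. Integrate along the segment, then use Cauchy–Schwarz and (A.4):

$$\mathbb E|G(x^{[\sigma']})-G(x^{[\sigma]})|\le C(\sqrt k+\sigma^bk^{-b})\sigma^{-\rho}.$$

Sum this bound while doubling $\sigma$ from $\sigma_2$ to $\sigma_1$. Since $0<\rho<b$, both sums are geometric. Their total is at most

$$C(\sqrt k\,\sigma_2^{-\rho}+\sigma_1^{\,b-\rho}k^{-b})=C(k^{1/2-\theta_2}+k^{1-2\theta_1}).$$

Third, $G$ is $2\beta k$-smooth. Expanding it at $x^{[\sigma_1]}$ gives

$$\mathbb E|G(x^{[\infty]})-G(x^{[\sigma_1]})|\le C(\sqrt k+k^{1-\theta_1})k^{-\theta_1}+Ck^{1-2\theta_1}.$$

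Adding the three stages and summing over the groups, we obtain

$$|\epsilon_{\rm gen}|\le\frac Cn\sum_kk^{\max\{1/2-\theta_2,\ 1-2\theta_1\}}\le Cn^{-\min\{1/2+\theta_2,\ 2\theta_1\}}.$$

If $\gamma c<1/2$, take $\rho=\gamma c$. Otherwise take $\rho$ close to $1/2$, where the last exponent tends to $1$. ∎

### A.6 Proof of Theorem 3 (lower bounds)

Replacing $f$ by $\kappa^2f(\cdot/\kappa)$ and $x_1$ by $\kappa x_1$ preserves $\beta$ and $\gamma$. It multiplies the Lipschitz constant by $\kappa$ and all errors by $\kappa^2$. It therefore suffices to verify Assumption 3 with some constant independent of $n$.

**Step 0: a quadratic problem.** Choose $a\in(\gamma,\beta)$ with $Y_\infty(a)U(a)\ne0$. Let $f(x;z)=\frac a2(x-z)^2$, with $z$ uniform on $\{\pm1\}$ and $x_1=1$. The local models are bounded by Lemma 5.

Let $\bar z$ be the sample mean and $\bar Y_T$ the ergodic average of $Y_t$. Then $\mathbb E[\bar x_T\mid S]=\bar Y_T+(1-\bar Y_T)\bar z$, and $|\bar Y_T|\asymp1/\ln T$ for large $T$. Hence

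$$\epsilon_{\rm gen}(\bar x_T)=\frac an(1-\bar Y_T),\qquad \epsilon_{\rm exc}(\bar x_T)\ge\frac a2\Big(\bar Y_T^2+\frac{(1-\bar Y_T)^2}n\Big). \tag{A.6}$$

The first identity also holds for $x_T$, with $Y_T$ in place of $\bar Y_T$. This proves the theorem when $\gamma c\ge1/2$. From now on, assume $\gamma c<1/2$.

**Step 1: parameters and losses.** Choose $\gamma<a<\beta'<\beta$ with $ac<1/2$ and $Y_\infty(a)U(a)\ne0$. Let $\theta_i'$ be $\theta_i$ evaluated at $(a,\beta')$ in place of $(\gamma,\beta)$. Take $a,\beta'$ close enough to $\gamma,\beta$ that $|\theta_i'-\theta_i|\le\varepsilon/8$. Put

$$\rho'=ac,\quad b'=\beta'c,\quad N_0=2\lceil n\ln^2n\rceil,\quad N=N_0\lceil\ln^3n\rceil,\quad h=\frac{\ln n}N.$$

For $D\in\{1,2n\}$, let $t_*$ be the integer part of the solution $t$ of

$$N^{-1}(t/N)^{b'}=D^{-1/2}t^{-\rho'}.$$

Set $\nu=t_*^{-\rho'}/4$ and $r=\delta\nu/\sqrt D$, where $\delta>0$ is a small constant fixed in Steps 2 and 3. Solving for $t_*$ gives

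$$r=n^{-\theta_1'+o(1)}\quad(D=1),\qquad r=n^{-1/2-\theta_2'+o(1)}\quad(D=2n). \tag{A.7}$$

Since $\rho'<1/2$, both $t_*/N$ and $rN$ tend to infinity polynomially. Since $\theta_1'<1$, we also have $2t_*\le n^{1/(\gamma c)}$ for large $n$.

We use the following functions.

- The function $q$ vanishes on $(-\infty,0]$ and has $q'(y)=y$ on $[0,r]$. Its derivative then decreases linearly to zero with slope $-(\beta'-a)/(\beta'+a)$, and stays zero. Thus $0\le q'\le r$ and $0\le q\le Cr^2$.
- The smooth gate $\Gamma:\mathbb R\to[0,1]$ vanishes on $[-1,1]$ and equals $1$ outside $[-2,2]$.
- The smooth gate $\Theta:\mathbb R\to[0,1]$ equals $1$ on $[1/2,2]$ and vanishes outside $[1/3,3]$.
- The smooth nondecreasing function $\psi$ equals the identity on $[-1,1]$ and is constant on each side of $[-2,2]$.

All three problems have the form

$$f(x;z)=\frac a2(u^2+\|s\|^2)-a\langle s,e_z\rangle+V(x;z),$$

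where $u\in\mathbb R$, $e_0=0$, and $e_1,e_2,\dots$ are the coordinate vectors for $s$. Initially $u_1=1/Y_\infty(a)$ and all other coordinates are zero.

*Problem I.* The samples lie in $\{0,1\}$, and $x=(u,s)\in\mathbb R^2$. Take $D=1$ and

$$V=-(a+\beta')\,\Gamma(u/\nu)\sum_{y=1}^Dq(s_y).$$

*Problem II.* The samples lie in $\{0,\dots,2n\}$, with probabilities $p_0=1/2$ and $p_z=1/(4n)$ for $z\ge1$. Take $s\in\mathbb R^{2n}$, $D=2n$, and the same formula for $V$.

*Problem III.* The distribution and $s$ are as in Problem II, but $D=1$. Add a block $v$ with one coordinate $v_R$ for every $R\subseteq\{1,\dots,2n\}$. For $z\ge1$, let $\Pi_z$ keep the coordinates with $z\in R$. Let $\Pi_0$ be the identity. Define the convex sets

$$K_R=\{y\in\mathbb R^{2n}:y_z\ge1\text{ for }z\in R,\ \ y_z=0\text{ for }z\notin R\}.$$

Put $\Phi_R(y)=\Phi(\operatorname{dist}(y,K_R)^2)$, where the smooth $[0,1]$-valued function $\Phi$ equals $1$ below $1/100$ and $0$ above $1/10$. With $v_+$ denoting the coordinatewise positive part, let

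$$V=-\beta'\,\Gamma(u/\nu)\,q(\|\Pi_zv_+\|)-\delta h^2\,\Theta(uN^{\rho'})\sum_R\Phi_R(s/h)\,\psi(v_R/h).$$

The second term writes a small value into the coordinate indexed by the observed set of samples. The first term amplifies that value and lowers the loss on those samples.

**Step 2: smoothness and the PŁ condition.** In Problems I and II, the Hessian in $s$ is diagonal, with entries in $[-\beta',\beta']$ wherever it exists. The second derivatives that involve a derivative of $\Gamma$ have norm at most $C\delta$.

In Problem III, the gradient of $q(\|\Pi_zv_+\|)$ is the composition of $v\mapsto\Pi_zv_+$ with $y\mapsto q'(\|y\|)y/\|y\|$. Both maps are $1$-Lipschitz. Derivatives of $\Gamma$ again contribute at most $C\delta$.

The sets $K_R$ are at mutual distance at least $1$, so the $\Phi_R$ have disjoint supports. The squared distance to a convex set has a $2$-Lipschitz gradient. Since $hN^{\rho'}\le1$, the second term of $V$ has a $C\delta$-Lipschitz gradient, with no dependence on dimension.

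Thus $f$ is $(\beta'+C\delta)$-smooth in all three problems. The supports of the gates also give

$$|V|\le C\delta u^2,\qquad \|\nabla V\|\le C\delta\min\{|u|,1\}. \tag{A.8}$$

For any mixture of the losses, let $\mu$ be the mean of $e_z$ and put $Q=u^2+\|s-\mu\|^2$. By (A.8), for small $\delta$ the mixture is minimized where $Q=0$. Its suboptimality is at most $(a/2+C\delta)Q$, and its gradient has norm at least $(a-C\delta)\sqrt Q$. Since $a>\gamma$, Assumptions 1 and 2 hold for small $\delta$.

**Step 3: the coordinate $u$ is a clock.** By Lemma 5, choose a constant $k_0$ with two properties. For $t>k\ge k_0$, we have $H(t,k)\ge\frac12(k/t)^{\rho'}$. For $t\ge k_0$, both $t^{\rho'}u_1Y_t$ and $t^{\rho'}u_1\hat Y_t$ are within $1/20$ of $1$. We claim that, for all datasets and indices,

$$t^{\rho'}u_t,\ t^{\rho'}\hat u_t\in[0.9,1.1]\qquad(t\ge k_0). \tag{A.9}$$

The forcing $-\partial_uV$ is nonzero only if $|\hat u_t|\in[\nu,2\nu]$ or $\hat u_tN^{\rho'}\in[1/3,3]$. For large $n$, these ranges contain none of the finitely many unforced reads before $k_0$.

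Suppose (A.9) holds before time $t$. The forced times then lie in two intervals, each with a bounded ratio of endpoints. Their total $\sum\eta_k$ is therefore bounded. At these times the forcing is at most $C\delta k^{-\rho'}$. By (A.2), it changes $u_t$ and $\hat u_t$ by at most $C\delta t^{-\rho'}$. A small fixed $\delta$ closes the induction.

This has three consequences.

- The gate $\Gamma(\hat u_t/\nu)$ equals $1$ for $k_0\le t\le t_*$. The gate $\Theta$ is nonzero only at times in $[N/C,CN]$.
- There is no forcing before time $N/C$, so $\sum_{t\le T}\eta_tu_t=u_1U(a)+o(1)$ for $T\ge t_*$. Hence $|\bar u_T|\gtrsim1/\ln T$.
- The $(u,s)$ coordinates of all local models are bounded, by Lemma 5 and (A.8). The $v$ block is bounded because $\sum_t\eta_t|\hat u_t|\le C$. Thus Assumption 3 holds, and $\|\hat x_t-x_t\|\le C/t$.

**Step 4: amplification.** Let $y$ be one coordinate, and suppose $y_{N'}\gtrsim h$ for some $N'\in[N,2N]$. Suppose also that, for $N'\le t<t_*$, its gradient component is at most $-\beta'\hat y_t$ whenever $\hat y_t\in[0,r]$. We claim that

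$$y_{t_*}\ge r/4. \tag{A.10}$$

For a sufficiently large constant $C_1$, define

$$\mu_t=\prod_{N'\le k<t}(1+\beta'\eta_k)\cdot\Big(y_{N'}-C_1\sum_{N'\le k<t}k^{-2}\Big).$$

Since $hN\to\infty$, we have $\mu_t\gtrsim h(t/N)^{b'}$. We show inductively that $y_t\ge\min\{r/4,\mu_t\}$.

If $y_t\ge r/2$, then $y_{t+1}\ge r/2-C/t\ge r/4$. Otherwise, the induction hypothesis and the read error $C/t$ give $\hat y_t\in[0,r]$. Then

$$y_{t+1}\ge(1+\beta'\eta_t)y_t-C_1t^{-2}.$$

The right side is at least $\mu_{t+1}$ if $y_t\ge\mu_t$, and at least $y_t$ if $y_t\ge r/4$. This closes the induction. Finally, $\mu_{t_*}\gtrsim r\ln n$ by the definition of $t_*$, which proves (A.10).

**Step 5: Problems I and II.** Let $S^+$ be the set of nonzero values in $S$, and let $\hat p_z$ be the empirical frequencies. Let $\mathcal V$ be the event that every index is drawn during $[N_0/2,N_0]$. It is independent of $S$ and has probability $1-o(1)$. Call $z\in S^+$ *early* if it is drawn before time $k_0$.

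If $z\notin S^+$, then $s_z$ stays zero. If $z\in S^+$ is not early, its forcing in (A.2) is nonnegative and vanishes before $k_0$. Therefore $s_{t,z}\ge0$ for all $t$. On $\mathcal V$, one draw in $[N_0/2,N_0]$ gives

$$s_{t,z}\gtrsim N_0^{-1}(N_0/t)^{\rho'}\gtrsim N^{-1}\ln^{3/2}n\qquad(N/C\le t\le CN). \tag{A.11}$$

Step 4 now gives $s_{t_*,z}\ge r/4$. Afterwards, $s_{t+1,z}\ge(1-a\eta_t)s_{t,z}-Ct^{-2}$. So $s_{t,z}\gtrsim r$ on $[t_*,2t_*]$, and

$$\bar s_{T,z}\gtrsim r/\ln T\qquad(T\ge2t_*).$$

For Problem I, take $S=(1,0,\dots,0)$ and $S'=(0,\dots,0)$. The value $1$ is early with probability $O(1/n)$, and $s$ stays zero on $S'$. Since $f(x;0)-f(x;1)=as$, one of the two test points and one ordering of the datasets give

$$\epsilon_{\rm stab}(\bar x_T)\ge\frac a2\,\mathbb E\bar s_T\ge\frac r{C\ln T}-\frac Cn.$$

By (A.7) and $\ln T\le n^{\varepsilon/4}$, this proves part 2.

For Problem II,

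$$F(x)-F_S(x)=a\sum_{z\ge1}s_z(\hat p_z-p_z).$$

For $z\in S^+$, we have $\frac34\hat p_z\le\hat p_z-p_z\le\hat p_z$. The expected empirical mass of $S^+$ is $1/2$. That of its early elements is $O(1/n)$, and their coordinates are bounded. Hence

$$\epsilon_{\rm gen}(\bar x_T)\ge\frac r{C\ln T}-\frac Cn. \tag{A.12}$$

The same bound holds for $x_{t_*}$, without the factor $\ln T$.

**Step 6: Problem III.** We first note a property of every run: $s_z$ stays zero for $z\notin S^+$, and $v_R$ stays zero for $R\not\subseteq S^+$. Indeed, at a read with this property, $\Phi_R$ vanishes locally for $R\not\subseteq S^+$. For $R\subseteq S^+$ and $z\notin S^+$, its derivative in $s_z$ is zero. The first term of $V$ does not move zero coordinates. The property follows by induction.

Let $\mathcal G$ be the event that $\mathcal V$ holds and no value is early. By Jensen's inequality,

$$\mathbb P(\mathcal G)\ge\mathbb E\hat p_0^{\,k_0}-o(1)\ge2^{-k_0}-o(1).$$

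On $\mathcal G$, we claim that $V$ never exerts a force on $s$. If this holds before time $t$ and $\Theta$ is nonzero at time $t$, then (A.11) applies. Together with the read error, it gives $\hat s_t/h\in K_{S^+}$. Near that point, $\Phi_{S^+}=1$ and every other $\Phi_R$ vanishes. This proves the claim inductively.

It follows that only the coordinate $\xi=v_{S^+}$ of $v$ moves on $\mathcal G$. Its gradient component is always nonpositive, so $\xi_t$ is nondecreasing. For $N\le t\le3N/2$, the gate $\Theta$ equals $1$ by (A.9). During this period, $\xi_{t+1}\ge\xi_t+\delta h\eta_t$ as long as $\xi_t\le h/2$. Thus $\xi_{3N/2}\gtrsim h$.

For every training sample $z$, the projection $\Pi_z$ keeps $\xi$. Step 4 therefore applies and gives $\xi_t\ge r/4$ for $t\ge t_*$. In particular, $\bar\xi_T\gtrsim r/\ln T$.

The gap in this problem is

$$F(x)-F_S(x)=a\sum_{z\ge1}s_z(\hat p_z-p_z)+\beta'\,\Gamma(u/\nu)\sum_{z\ge0}(\hat p_z-p_z)\,q(\|\Pi_zv_+\|). \tag{A.13}$$

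We bound its two terms at $\bar x_T$.

For the first term, the force of $V$ on $s$ has norm at most $Ch$. By (A.2), $\bar s_T$ is within $Ch$ of the average of the run with $V=0$. Given $S$, the latter has mean equal to a bounded deterministic multiple of $(\hat p_z)_{z\ge1}$. Since $\mathbb E\sum_{z\ge1}\hat p_z(\hat p_z-p_z)=O(1/n)$ and $h\le1/n$, the first term has expectation $O(1/n)$.

For the second term, Step 3 gives $\Gamma(\bar u_T/\nu)=1$, because $1/\ln T\ge n^{-\varepsilon/4}\gg\nu$. On $\mathcal G$, the sum equals

$$q(\bar\xi_T)\Big(1-p_0-\sum_{z\in S^+}p_z\Big)\ge\frac14q(\bar\xi_T)\gtrsim\frac{r^2}{\ln^2T}.$$

Off $\mathcal G$, the summands with $z\in S^+$ are nonnegative, and those with $z\notin S^+\cup\{0\}$ vanish. The summand $z=0$ is at least $-Cr^2|\hat p_0-1/2|$. Consequently,

$$\epsilon_{\rm gen}(\bar x_T)\ge\frac{r^2}{C\ln^2T}-\frac{Cr^2}{\sqrt n}-\frac Cn. \tag{A.14}$$

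The same bound holds for $x_{t_*}$, without the factor $\ln^2T$.

Use Problem III if $2\theta_1<1/2+\theta_2$, and Problem II otherwise. For small $\varepsilon$ we have $\chi+\varepsilon<1$. Equations (A.7), (A.12) and (A.14) then prove part 1. ∎

### A.7 Proof of Theorem 4 (excess generalization error)

Let $x\in\Omega$ be any output, and put $\epsilon_{\rm opt}=\mathbb E[F_S(x)-F_S^*]$. Let $x^\circ$ be a nearest minimizer of $F_S$. The PŁ condition implies quadratic growth (Karimi, Nutini, and Schmidt 2016):

$$\|x-x^\circ\|^2\le\frac2\gamma\big(F_S(x)-F_S^*\big).$$

In particular, $x^\circ$ is within $L/\gamma$ of $\Omega$, so all loss gradients at $x^\circ$ are bounded by a constant.

Following Lei and Ying (2021), let $S^j$ replace $z_j$ by an independent copy. Then $\|\nabla F_{S^j}(x^\circ)\|\le C/n$, and hence $F_{S^j}(x^\circ)-F_{S^j}^*\le C/n^2$. Taking expectations and averaging over $j$ gives

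$$\mathbb E[F(x^\circ)-F_S^*]\le C/n.$$

Since $\mathbb EF_S^*\le F^*$, both $\mathbb E[F(x^\circ)-F^*]$ and $F^*-\mathbb EF_S^*$ lie in $[0,C/n]$.

Every $\beta$-smooth function $\Psi$ that is bounded below satisfies

$$\Psi(x)-\inf\Psi\le2\big(\Psi(y)-\inf\Psi\big)+\beta\|x-y\|^2. \tag{A.15}$$

Apply this to $F$ with $y=x^\circ$, and use $\epsilon_{\rm gen}=\epsilon_{\rm exc}+(F^*-\mathbb EF_S^*)-\epsilon_{\rm opt}$. We obtain

$$|\epsilon_{\rm gen}|+\epsilon_{\rm exc}\le C(1/n+\epsilon_{\rm opt}).$$

For $x_T$, Lemma 2 gives $\epsilon_{\rm opt}\le CT^{-2\rho}$. It also gives

$$\|\bar x_T-x_T\|_2\le\frac C{\ln T}\sum_{t\le T}t^{-1-\rho}\le\frac C{\ln T}.$$

Applying (A.15) to $F_S$ with $y=x_T$ yields $\epsilon_{\rm opt}(\bar x_T)\le C/\ln^2T$. The matching lower bound is (A.6). ∎
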